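# Multiscale Relaxation for Cyclic and Markovian Constraint Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that handle an intersection of $m$ convex sets by one relaxed projection at a time. Under linear regularity with constant $\eta$, reducing the feasibility error by a constant factor takes on the order of $m\eta$ projections with independent sampling and $m^2\eta$ with a cyclic order. We ask whether the relaxation stepsize alone can repair a bad order. It can. If each cycle uses a stepsize drawn from a geometric grid, then $\mathcal O(m\eta\ln^2 m)$ projections suffice, for all closed convex sets and every order. This is optimal: no schedule of stepsizes in $[0,1]$ chosen independently of the problem does better, even for lines in the plane. With $L$ stepsize values, one per cycle, the optimal exponent of $m$ is exactly $1+1/(2L)$. For constraints generated by any irreducible Markov chain with maximal hitting time $H$, the same rule needs $\mathcal O(H\eta\ln^2H)$ projections, and order $H\eta$ is necessary. The upper bounds carry over to stochastic subgradient methods.

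**Key words.** cyclic projection, relaxation, linear regularity, Markov chain sampling, stochastic subgradient, lower bound

**AMS subject classification.** 90C25

## 1. Introduction

Suppose that a convex function $f:\Re^n\to\Re$ is to be minimized over a nonempty set $X=\cap_{i=1}^mX_i$, where the closed convex sets $X_i$ can be accessed only one at a time. Wang and Bertsekas [WB16] analyze the iteration

$$z_k=x_k-\alpha_kg_k,\qquad x_{k+1}=z_k-\beta_k(z_k-\Pi_{w_k}z_k),\tag{1}$$

in which $g_k$ is a sampled subgradient and $\Pi_{w_k}$ is the projection onto the sampled set $X_{w_k}$. Its behavior depends on the speed of the underlying *feasibility iteration*

$$x_{k+1}=x_k-\beta_k(x_k-\Pi_{w_k}x_k).\tag{2}$$

Let $\mathrm d(x)$ be the distance from $x$ to $X$. We call $\tau$ a *time constant* of (2) if $\mathbf E[\mathrm d^2(x_k)]\le e^{-k/\tau}\mathrm d^2(x_0)$ for all multiples $k$ of some fixed block length.

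For sets that are linearly regular with constant $\eta$, [WB16, Proposition 1] gives $\tau=\mathcal O(m\eta)$ under independent uniform sampling. For cyclic sampling, [WB16, Proposition 3] gives only $\tau=\mathcal O(m^2\eta)$. That paper also observes worse worst-case behavior of cyclic sampling in experiments, and suggests that an unfavorable order is the cause. Its stepsize $\beta_k$ is monotone and slowly varying.

The order is often imposed, for instance by the layout of a data set or by the links of a network. The stepsize $\beta_k$ is always the user's choice. This suggests the question of the present paper:

> *How much of the loss due to the order of the constraints can be recovered by choosing $\{\beta_k\}$ in advance?*

We show that all of it can be recovered except a factor $\ln^2m$, and that this factor is unavoidable. The schedule is as follows.

**Algorithm 1.** Constraint projection with multiscale relaxation.

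> **Input:** $x_0$, $\{\alpha_k\}$, a pass length $M\ge2$, and a number of levels $L\ge1$.
> Set $q=M^{1/(2L)}$ and $b_j=q^{2j-1}/M$ for $j=1,\dots,L$.
> **For** each successive pass of $M$ iterations:
> 1. Choose a level $j$, either uniformly and independently of the past (**rule R**), or as the next term of $1,\dots,L,1,\dots,L,\dots$ (**rule D**).
> 2. Perform the $M$ iterations (1) with $\beta_k=b_j$.

Our main result determines the best worst-case time constant for a fixed cyclic order. The first row below is classical, and the others follow from Theorems 2 and 3.

| Stepsizes allowed | Best time constant |
|---|---|
| $\beta_k\equiv1$ | $\Theta(m^2\eta)$ |
| any constant | $\Theta(m^{3/2}\eta)$ |
| $L$ values, one per cycle ($L$ fixed) | $\Theta(m^{1+1/(2L)}\eta)$ |
| any schedule in $[0,1]$, possibly random | $\Theta(m\eta\ln^2m)$ |

The last row is attained by rule R. The fully deterministic rule D attains $\mathcal O(m\eta\ln^3m)$.

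A second contribution concerns Markov chain sampling. Up to a squared logarithm, the best time constant for a given chain is $\eta$ times its maximal hitting time. Neither reversibility nor aperiodicity is needed.

A third contribution is the resulting error bound for (1). With a cyclic order it is $\mathcal O(\ln m\sqrt{m\eta/k})$, in place of $\mathcal O(m\sqrt{\eta/k})$.

All comparisons are between worst cases for given $m$ and $\eta$. On a particular instance, independent sampling may be much faster than its worst case. The most distant set rule also achieves $\mathcal O(m\eta)$ projections, but it must hold the iterate fixed and compare all $m$ distances before each move.

**Related works.** Linear convergence of cyclic projections under linear regularity is treated by Bauschke and Borwein [BB96] and Deutsch and Hundal [DH08]. Explicit rates for relaxed and string-averaged variants appear in [DP19] and [BRZ18]. The general guarantees known to us are of order $m^2\eta$. For random projections see [LL10], [Ned11], and [NRP19].

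For linear systems, Oswald and Zhou [OZ15] and Yu and Diakonikolas [YD26] bound the cyclic rate in terms of the system matrix. Sun and Ye [SY21] prove a large gap between cyclic and random orders. Their comparison uses spectral condition numbers, which involve the average distance to the sets rather than the largest one, so it does not conflict with ours.

Strong underrelaxation was studied by Censor, Eggermont, and Gordon [CEG83], and random relaxations are allowed in [CM25]. The idea of covering unknown scales with several parameter values goes back at least to Peaceman and Rachford [PR55]. It also underlies stepsize hedging for gradient descent [AP26]. In those works it improves the dependence on a condition number, while here it removes the effect of the order. Hitting times govern the variance-reduced method of Even [Eve23], which stores a gradient for each state.

Our lower bounds use two known devices: slowly rotating subspaces, as in [EMW22], and the fact that the conjugate Fourier series of a sawtooth has a logarithmic peak.

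**Outline.** Section 2 gives the assumptions and a comparison lemma. Section 3 proves the central inequality, and section 4 applies it to cyclic and Markov sampling. Section 5 proves the lower bounds. Section 6 treats iteration (1), and section 7 concludes.

**Notation.** We write $x'y$ for the inner product, $\Pi_S$ for the projection onto $S$, and $\mathrm d_i(x)$ for the distance from $x$ to $X_i$. The letter $C$ denotes an absolute constant.

## 2. Assumptions and preliminaries

We first recall where the classical analysis loses a factor $m$. Let $S_1,\dots,S_M$ be nonempty closed convex sets. A *pass* with stepsize $b\in(0,1]$ from $y_0$ is the sequence

$$y_i=y_{i-1}-br_i,\qquad r_i=y_{i-1}-\Pi_{S_i}y_{i-1},\qquad i=1,\dots,M.$$

Its *dissipation* is $D=b\sum_i\|r_i\|^2$. By the Cauchy–Schwarz inequality and the definition of $D$,

$$\max_i\|y_i-y_0\|^2\le bMD,\qquad\max_i\|r_i\|^2\le D/b.\tag{3}$$

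Hence $\mathrm{dist}(y_0,S_i)\le(\sqrt{bM}+1/\sqrt b)\sqrt D$. A small stepsize keeps the pass near $y_0$, and a large one keeps it near the sets. No single value does both. We will use the first bound in (3) for a small stepsize and the second for a large one, and connect the two passes through intermediate stepsizes.

ASSUMPTION 1 (linear regularity). *There is $\eta\ge1$ such that $\mathrm d^2(x)\le\eta\max_i\mathrm d_i^2(x)$ for all $x\in\Re^n$.*

We group the iterations into *blocks* of length $N$, where $N=M$ under rule R and $N=LM$ under rule D. Let $\mathcal F_t$ be the history before block $t$, which determines $x_{tN}$. The next assumption is used with rule R.

ASSUMPTION 2. *There is $p\in(0,1]$ such that, given $\mathcal F_t$, each index appears in block $t$ with probability at least $p$. Given $\mathcal F_t$, the level of block $t$ is independent of the indices of that block.*

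Parts (a) and (b) of the following lemma are standard. Part (c) compares two different stepsizes. Its error term does not involve $\|x-y\|$, so it can be summed over a pass of any length.

LEMMA 1. *Let $S$ be nonempty, closed, and convex, and let $\beta,\gamma\in(0,1]$. For $x,y\in\Re^n$ put $r=x-\Pi_Sx$, $s=y-\Pi_Sy$, $x^+=x-\beta r$, and $y^+=y-\gamma s$.*

(a) *For every $u\in S$, $\ \|x^+-u\|^2\le\|x-u\|^2-\beta\|r\|^2$.*

(b) *If $\gamma=\beta$, then $\|x^+-y^+\|^2\le\|x-y\|^2-\beta\|r-s\|^2$.*

(c) *If $\beta=q^2\gamma$ with $q\ge1$, then $\|x^+-y^+\|^2\le\|x-y\|^2+q\big(\beta\|r\|^2+\gamma\|s\|^2\big)$.*

*Proof.* The projection inequalities give $r'(\Pi_Sx-\Pi_Sy)\ge0$ and $s'(\Pi_Sx-\Pi_Sy)\le0$. Since $x-y=(\Pi_Sx-\Pi_Sy)+(r-s)$, we have

$$(\beta r-\gamma s)'(x-y)\ge(\beta r-\gamma s)'(r-s).$$

Expanding the square, we obtain

$$\|x^+-y^+\|^2\le\|x-y\|^2-\beta(2-\beta)\|r\|^2-\gamma(2-\gamma)\|s\|^2+2(\beta+\gamma-\beta\gamma)\,r's.$$

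If $\gamma=\beta$, the last three terms sum to $-\beta(2-\beta)\|r-s\|^2$. This proves (b), and (a) is the case $y=u$.

For (c), note that $0\le\beta+\gamma-\beta\gamma\le(q+1)\sqrt{\beta\gamma}$. The last term is therefore at most $(q+1)(\beta\|r\|^2+\gamma\|s\|^2)$. The two terms before it sum to at most $-(\beta\|r\|^2+\gamma\|s\|^2)$. ∎

## 3. The multiscale dissipation theorem

The levels of Algorithm 1 satisfy

$$b_1M=q,\qquad b_j=q^2b_{j-1},\qquad 1/b_L=q.\tag{4}$$

The next theorem says that if $x$ is far from even one of the sets, then the $L$ passes together must dissipate a comparable amount. It requires no regularity.

THEOREM 1 (multiscale dissipation theorem). *Let $S_1,\dots,S_M$ be nonempty closed convex sets and let $x\in\Re^n$. For $j=1,\dots,L$, let $D_j$ be the dissipation of a pass through $S_1,\dots,S_M$ with stepsize $b_j$.*

(a) *If every pass starts at $x$, then*
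$$\max_i\mathrm{dist}^2(x,S_i)\le2q(L+1)\sum_{j=1}^LD_j.$$

(b) *If the first pass starts at $x$ and each later pass starts where the previous one ends, then*
$$\max_i\mathrm{dist}^2(x,S_i)\le2q(L+1)^2\sum_{j=1}^LD_j.$$

*Proof.* Let $y^j_i$ and $r^j_i$ be the points and residuals of pass $j$, and put $y_i^0=x$ for all $i$. Define

$$\Delta_j=\max_{0\le i\le M}\|y^j_i-y^{j-1}_i\|\quad(1\le j\le L),\qquad\Delta_{L+1}=\max_i\|r^L_i\|.$$

By the triangle inequality,

$$\mathrm{dist}(x,S_i)\le\|x-y^L_{i-1}\|+\|r_i^L\|\le\sum_{j=1}^{L+1}\Delta_j.\tag{5}$$

From (3) and (4) we have $\Delta_1^2\le qD_1$ and $\Delta_{L+1}^2\le qD_L$. For $2\le j\le L$, we sum Lemma 1(c) along passes $j$ and $j-1$ to get

$$\Delta_j^2\le\|y^j_0-y^{j-1}_0\|^2+q(D_j+D_{j-1}).\tag{6}$$

(a) The first term on the right of (6) vanishes. Thus $\sum_{j=1}^{L+1}\Delta_j^2\le2q\sum_jD_j$, and the claim follows from (5) and the Cauchy–Schwarz inequality.

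(b) Now $y^j_0-y^{j-1}_0=y^{j-1}_M-y^{j-2}_M$, so the first term on the right of (6) is at most $\Delta_{j-1}^2$. By induction, $\Delta_j^2\le2q\sum_\ell D_\ell$ for $j\le L$. The same bound holds for $j=L+1$, and (5) gives the claim. ∎

We now apply this to Algorithm 1. Start the feasibility iteration (2) at $x_{tN}$ and run it through block $t$ with the same $w_k$ and $\beta_k$ as the algorithm. Call its iterates $y_k$, and let

$$\mathcal D_t=\sum_{k=tN}^{(t+1)N-1}\beta_k\|y_k-\Pi_{w_k}y_k\|^2.$$

THEOREM 2 (rate of convergence). *Let Assumption 1 hold, and consider either of the following cases.*

(R) *Rule R is used, Assumption 2 holds, and $\tau=2qL(L+1)M\eta/p$.*

(D) *Rule D is used with a fixed cyclic order, $M=m$, and $\tau=2qL(L+1)^2m\eta$.*

*Then*

$$\mathbf E[\mathcal D_t\mid\mathcal F_t]\ge\frac N\tau\,\mathrm d^2(x_{tN}).\tag{7}$$

*If $\alpha_k\equiv0$, then $\mathbf E[\mathrm d^2(x_k)]\le e^{-k/\tau}\mathrm d^2(x_0)$ for all multiples $k$ of $N$.*

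*Proof.* In case (D), (7) follows from Theorem 1(b) and Assumption 1.

In case (R), let $i^*$ be the first index maximizing $\mathrm d_i(x_{tN})$. Condition on $\mathcal F_t$ and on the indices of the block. The level is still uniform. So if $i^*$ appears in the block, Theorem 1(a) shows that the conditional mean of $\mathcal D_t$ is at least $\mathrm d^2_{i^*}(x_{tN})/(2qL(L+1))$. Given $\mathcal F_t$, this happens with probability at least $p$, and Assumption 1 yields (7).

If $\alpha_k\equiv0$, Lemma 1(a) with $u=\Pi_Xx_{tN}$ gives $\mathrm d^2(x_{(t+1)N})\le\mathrm d^2(x_{tN})-\mathcal D_t$. Taking expectations and iterating completes the proof. ∎

For $L=\lceil\ln M\rceil$ we have $q\le\sqrt e$, and therefore

$$2qL(L+1)\le4(2+\ln M)^2.\tag{8}$$

The schedule does not depend on $\eta$.

## 4. Sampling schemes for constraints

### 4.1. Cyclic orders

Suppose that each cycle is a permutation of the $m$ sets. The permutation may be fixed, reshuffled, or chosen by an adversary who sees the past but not the current level. Then Assumption 2 holds with $M=m$ and $p=1$. By (8), rule R with $L=\lceil\ln m\rceil$ has time constant

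$$\tau\le4(2+\ln m)^2\,m\eta.\tag{9}$$

For a fixed order, rule D with the same $L$ has $\tau=\mathcal O(m\eta\ln^3m)$. For fixed $L$, both rules give $\tau=\mathcal O(m^{1+1/(2L)}\eta)$. The case $L=1$ is the constant stepsize $1/\sqrt m$.

Without Assumption 1, the proof of Theorem 2 still bounds the largest violation along (2). Since $\sum_t\mathcal D_t\le\mathrm d^2(x_0)$, rule R gives

$$\frac1T\sum_{t<T}\mathbf E\Big[\max_i\mathrm d_i^2(x_{tm})\Big]\le\frac{4(2+\ln m)^2}{T}\,\mathrm d^2(x_0).$$

For affine sets, as in the Kaczmarz method, the rate (9) is attained asymptotically without any randomness. Call a sequence of levels *normal* if, for every $\ell$, each of the $L^\ell$ words occurs with limiting frequency $L^{-\ell}$ among its consecutive disjoint words of length $\ell$. The base-$L$ digits of a normal number provide such a sequence.

PROPOSITION 1. *Let the sets be affine, satisfy Assumption 1, and be visited in a fixed cyclic order. If $M=m$, $L=\lceil\ln m\rceil$, and the levels follow a normal sequence, then iteration (2) satisfies*

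$$\limsup_{k\to\infty}\frac1k\ln\mathrm d^2(x_k)\le-\frac1{4(2+\ln m)^2m\eta}.$$

*Proof.* Translate so that the sets are subspaces. Each relaxed projection is then linear, fixes $X$ pointwise, and preserves $X^\perp$. For a word $J$ of $\ell$ levels, let $T_J$ be the restriction to $X^\perp$ of the corresponding $\ell$ passes.

Apply Theorem 2(R) to each vector of an orthonormal basis of $X^\perp$. This shows that the average of $\|T_J\|^2$ over $J$ is at most $ne^{-\ell m/\tau}$. By concavity, the average of $\ln\|T_J\|^2$ is at most $\ln n-\ell m/\tau$.

Since the sequence is normal and $\mathrm d(x_k)$ is nonincreasing, the upper limit is at most $(\ln n)/(\ell m)-1/\tau$. Let $\ell\to\infty$ and use (9). ∎

### 4.2. Markov chains

Let $\{w_k\}$ be an irreducible Markov chain on the $m\ge2$ indices, whose transitions are unaffected by the levels and the subgradient samples. Let $H$ be the largest expected time to reach one state from another.

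PROPOSITION 2. *Let Assumption 1 hold, and take $M=\lceil2H\rceil$ and $L=\lceil\ln M\rceil$. Then Theorem 2(R) applies with*

$$\tau\le8(2+\ln M)^2M\eta.$$

*Proof.* By Markov's inequality, a given state is missed by $M$ consecutive terms of the chain with probability at most $H/M\le1/2$. So Assumption 2 holds with $p=1/2$, and (8) gives the bound. ∎

The bound of [WB16, Proposition 4] is quadratic in the length of the window in which a given constraint is likely to be seen. For the simple random walk on a ring, where $H=\Theta(m^2)$, that argument gives $m^4\eta$. Proposition 2 gives $\mathcal O(m^2\eta\ln^2m)$.

## 5. Lower bounds

Throughout this section $\eta\ge144$, $\theta=3/\sqrt\eta\le1/4$, and $x_0=(1,0)\in\Re^2$. Each constraint set is either $\Re^2$ or a line through the origin whose angle with the first axis lies in $[-\theta,\theta]$.

In each instance, two of these angles differ by at least $\theta$. Then $X=\{0\}$, and every $x\ne0$ makes an angle of at least $\theta/2$ with one of the two lines. Since $\sin(\theta/2)\ge\theta/3$, Assumption 1 holds with constant $\eta$.

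We first reduce iteration (2) to a scalar linear recursion.

LEMMA 2. *Suppose that step $k$ of (2) uses the line of angle $\phi_k\in[-\frac14,\frac14]$ and a stepsize $\beta_k\in[0,1]$. Define*

$$v_0=0,\qquad\rho_k=v_k-\phi_k,\qquad v_{k+1}=v_k-\beta_k\rho_k,\qquad Q_K=\sum_{k<K}\beta_k\rho_k^2.$$

*Then $\|x_K\|^2\ge\exp(-4Q_K)$.*

*Proof.* Let $u_k$ be the polar angle of $x_k$, and let $\psi_k=u_k-\phi_k$. The angle $u_{k+1}$ lies between $u_k$ and $\phi_k$, so $|\psi_k|\le1/2$ for all $k$. We have

$$\|x_{k+1}\|^2=\big(1-\beta_k(2-\beta_k)\sin^2\psi_k\big)\|x_k\|^2.$$

Since $-\ln(1-a)\le4a/3$ for $a\in[0,\frac14]$, it follows that

$$\ln\|x_k\|^2-\ln\|x_{k+1}\|^2\le\tfrac83\beta_k\psi_k^2.\tag{10}$$

The angle changes by

$$u_k-u_{k+1}=\psi_k-\arctan\big((1-\beta_k)\tan\psi_k\big)=\int_{1-\beta_k}^1\frac{\tan\psi_k}{1+s^2\tan^2\psi_k}\,ds.$$

For $\psi_k\neq0$, the integrand divided by $\psi_k$ lies between $\sin(2\psi_k)/(2\psi_k)\ge5/6$ and $\tan\psi_k/\psi_k\le7/6$. Hence

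$$u_{k+1}=u_k-\beta_k(1+\xi_k)\psi_k,\qquad|\xi_k|\le1/6.\tag{11}$$

The difference $\epsilon_k=u_k-v_k$ satisfies $\epsilon_0=0$ and $\epsilon_{k+1}=(1-\beta_k)\epsilon_k-\beta_k\xi_k\psi_k$. By convexity of the square,

$$\epsilon_{k+1}^2\le(1-\beta_k)\epsilon_k^2+\beta_k\psi_k^2/36.$$

Summing gives $\sum_{k<K}\beta_k\epsilon_k^2\le\frac1{36}\sum_{k<K}\beta_k\psi_k^2$. As $\psi_k=\rho_k+\epsilon_k$, the triangle inequality in the weighted norm yields $\sum_{k<K}\beta_k\psi_k^2\le\frac{36}{25}Q_K$. Now sum (10) and use $\frac83\cdot\frac{36}{25}<4$. ∎

### 5.1. Cyclic orders

Number the sets $0,\dots,m-1$ and let $w_k=k\bmod m$. Call a possibly random schedule $\{\beta_k\}$ *admissible* if its distribution does not depend on the sets and one of the following holds:

- all $\beta_k$ lie in $[0,1]$;
- all $\beta_k$ lie in $[0,2]$, and $\beta_k$ is constant within each cycle.

The distribution may depend on $m$, $\eta$, and the number of cycles.

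THEOREM 3 (optimality). *Let $m\ge4$, $\eta\ge144$, and $t\ge1$, and fix an admissible schedule.*

(a) *There are $m$ subspaces of $\Re^2$ satisfying Assumption 1 for which iteration (2) has*
$$\mathbf E[\mathrm d^2(x_{tm})]\ge\exp\Big(-\frac{Ct}{\eta\ln^2m}\Big)\,\mathrm d^2(x_0).$$

(b) *If the schedule is constant within each cycle and takes values in a fixed set of $L$ numbers, there are such subspaces for which*
$$\mathrm d^2(x_{tm})\ge\exp\Big(-\frac{Ct}{\eta\,m^{1/(2L)}}\Big)\,\mathrm d^2(x_0).$$

The idea of (a) is that, averaged over cyclic shifts, $Q_K$ depends only on the moduli of the Fourier coefficients of the angles. The regularity constant depends on their range. Changing the phases of a sawtooth enlarges its range by a factor of order $\ln m$ and leaves the average of $Q_K$ unchanged.

*Proof.* In Steps 1–3 we assume $\beta_k\in[0,1]$ and allow any $m\ge2$. Put $\delta_k=\phi_{k+1}-\phi_k$, so that

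$$\rho_{k+1}=(1-\beta_k)\rho_k-\delta_k.\tag{12}$$

*Step 1 (bound $Q_{tm}$ for a sawtooth).* Let $\sigma$ be the $m$-periodic function with $\sigma(i)=(i-\frac{m-1}2)/m$ for $0\le i<m$. Feed the scalar recursion with $\phi_k=\sigma(k+s)$ for an integer $s$. Each $v_k$ is a convex combination of $0$ and earlier inputs, so $|\rho_k|\le1$. By (12),

$$\beta_k\rho_k^2\le\rho_k^2-(1-\beta_k)^2\rho_k^2\le\rho_k^2-\rho_{k+1}^2+2|\delta_k|.$$

The total variation of $\sigma$ over a period is at most $2$. Therefore $Q_{tm}\le\frac14+4t\le5t$ for every schedule and every $s$.

*Step 2 (align the phases).* The function $\sigma$ has mean zero. For an $m$th root of unity $z\ne1$ we have $\sum_{i<m}iz^i=m/(z-1)$. So the remaining discrete Fourier coefficients of $\sigma$ have moduli

$$c_j=\frac1{2m\sin(\pi j/m)}\ge\frac1{2\pi j},\qquad j=1,\dots,m-1.$$

Define

$$\lambda(i)=\sum_{j=1}^{m-1}c_j\cos(2\pi ij/m).$$

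Since $c_j=c_{m-j}$, the Fourier coefficients of $\lambda$ are the numbers $c_j$. Hence $\lambda$ and $\sigma$ have the same autocorrelation:

$$\sum_{s<m}\lambda(k+s)\lambda(l+s)=\sum_{s<m}\sigma(k+s)\sigma(l+s)\qquad\text{for all }k,l.\tag{13}$$

Moreover, $\lambda$ has mean zero, $|\lambda(i)|\le\lambda(0)$, and $\lambda(0)\ge(\ln m)/(2\pi)$.

For $s\in\{0,\dots,m-1\}$, let instance $s$ consist of the lines $X_i$ of angle $\theta\lambda(i+s)/\lambda(0)$. One angle equals $\theta$ and another is nonpositive, so Assumption 1 holds.

For fixed stepsizes, $Q_{tm}$ is a quadratic form in the inputs $\phi_k$. By (13) and Step 1, its average over the $m$ instances is at most $5t\theta^2/\lambda(0)^2$. The distribution of the schedule is the same for all instances, so $\mathbf E[Q_{tm}]$ obeys this bound for some $s$. Lemma 2 and Jensen's inequality give (a).

*Step 3 (exploit a gap between the stepsizes).* Let $\bar m=\lfloor m/2\rfloor$. For an integer $1\le h\le\bar m$, let $X_i$ be the line of angle $\theta\max\{0,1-|i-h|/h\}$. Over one cycle,

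$$\sum\phi_k^2\le2h\theta^2,\qquad\sum\delta_k^2=2\theta^2/h.$$

We have two estimates, the second valid when $\beta_k>0$:

$$v_k^2-v_{k+1}^2=\beta_k(2-\beta_k)\rho_k^2+2\beta_k\phi_k\rho_k\ge\tfrac12\beta_k\rho_k^2-2\beta_k\phi_k^2,$$

$$\rho_k^2-\rho_{k+1}^2\ge\beta_k\rho_k^2-\delta_k^2/\beta_k.$$

The second follows from (12) and convexity of the square. At multiples of $m$ we have $\phi_k=0$ and $\rho_k=v_k$. So if the stepsizes of cycle $c$ lie in $[\beta^-,\beta^+]$, then

$$\frac12\sum_{k=cm}^{(c+1)m-1}\beta_k\rho_k^2\le v_{cm}^2-v_{(c+1)m}^2+4\theta^2\min\Big\{h\beta^+,\frac1{h\beta^-}\Big\}.\tag{14}$$

Consider the open intervals of length $(\ln\bar m)/L$ centered at $\ln(1/b)$, where $b$ runs over the at most $L$ positive stepsize values. They cannot cover $[0,\ln\bar m]$. Take an uncovered point, exponentiate it, and round down. This gives an integer $h\in[1,\bar m]$ with

$$\min\{hb,1/(hb)\}\le2\bar m^{-1/(2L)}$$

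for each such $b$. Summing (14) over the cycles gives $Q_{tm}\le16\theta^2t\,\bar m^{-1/(2L)}$. Since $\bar m\ge m/3$, Lemma 2 gives (b).

*Step 4 (allow overrelaxation).* Two consecutive steps with stepsize $b\in[0,2]$ on the same line equal one step with stepsize $b(2-b)\in[0,1]$. Apply Steps 1–3 with $\bar m\ge2$ lines, list each line twice, and append $\Re^2$ if $m$ is odd. This changes only the constant $C$. ∎

The proof has three further consequences.

- Step 2 uses finitely many instances. For a given infinite schedule, one of them works for infinitely many $t$. So Proposition 1 is also optimal up to a constant.
- For $\beta_k\equiv1$, (14) with $h=\bar m$ shows that the classical order $m^2\eta$ is tight.
- For a deterministic schedule in $[0,1]$ that converges, apply (14) with $h$ chosen for the limit. The asymptotic time constant is then of order at least $m^{3/2}\eta$. To do better, the stepsize must keep oscillating.

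### 5.2. Markov chains

The next result shows that Proposition 2 is optimal up to its logarithmic factor for *each* chain.

PROPOSITION 3. *For every irreducible chain and every $\eta\ge144$, there are subspaces of $\Re^2$ satisfying Assumption 1 such that, for any stepsizes in $[0,1]$, iteration (2) has*

$$\liminf_{k\to\infty}\frac1k\ln\mathrm d^2(x_k)\ge-\frac{58}{H\eta}\qquad\text{with probability }1.$$

*Proof.* Choose states $i$ and $j$ such that the expected time from $i$ to $j$ is $H$. Let $X_i$ and $X_j$ be the lines of angles $0$ and $\theta$, and let all other sets be $\Re^2$. Delete the other indices from $\{w_k\}$, and call a maximal constant stretch of the remaining sequence a *run*.

By (11), a step on one of the two lines reduces the squared angle to that line by at least $\frac56\beta_k\psi_k^2$. So $\sum\beta_k\psi_k^2\le\frac65\theta^2$ over a run. By (10), each run reduces $\ln\|x_k\|^2$ by at most $\frac{16}5\theta^2$.

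By the strong Markov property, the times from the start of an $i$-run to the start of the next $j$-run are independent and identically distributed with mean $H$. Almost surely, then, at most $(2+o(1))k/H$ runs begin before time $k$. Finally, $2\cdot\frac{16}5\theta^2<58/\eta$. ∎

Independent uniform sampling has $H=m$, so its worst-case time constant is indeed $\Theta(m\eta)$. The deterministic cycle has $H=m-1$ and, by Theorem 3, needs the full factor $\ln^2H$. Thus both ends of the range between Propositions 2 and 3 occur.

## 6. Convergence of the stochastic subgradient method

We return to iteration (1). Let $f^*$ be the optimal value and $X^*$ the set of optimal solutions.

ASSUMPTION 3. *The function $f$ is convex and $G$-Lipschitz on $\Re^n$, and $X^*\neq\emptyset$. Given the history up to $x_k$, the vector $g_k$ has mean in $\partial f(x_k)$ and second moment at most $G^2$.*

We measure the error by the convex function $\mathcal E(x)=f(x)-f^*+2G\,\mathrm d(x)$. It controls both optimality and feasibility, because

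$$\mathcal E(x)\ge f(\Pi_Xx)-f^*+G\,\mathrm d(x)\ge0.$$

The proof below follows the coupling of feasibility and optimality in [WB16], with the constants made explicit.

THEOREM 4 (almost sure convergence and error bound). *Let Assumption 3 and the hypotheses of Theorem 2 hold, and let $\alpha_k=a_t$ throughout block $t$, where the $a_t>0$ are deterministic.*

(a) *If $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$, then $x_k$ converges almost surely to a point of $X^*$.*

(b) *Let $K$ be a multiple of $N$, let $R>0$ bound the distance from $x_0$ to $X^*$, and let $a_t=R/(G\sqrt{14\tau K})$. Then*
$$\mathbf E\Big[\mathcal E\Big(\frac1K\sum_{k<K}x_k\Big)\Big]\le RG\sqrt{\frac{14\tau}K}.$$

*Proof.* Fix a block $t$ and a point $x^*\in X^*$. Write $a=a_t$, $x=x_{tN}$, and $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_t]$. All sums run within the block. Put $\Gamma_t=a\sum_k\|g_k\|$, so that $\mathbf E_t[\Gamma_t^2]\le a^2N^2G^2$.

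Let $y_k$ be the iterates that define $\mathcal D_t$. Put $r_k=z_k-\Pi_{w_k}z_k$, $s_k=y_k-\Pi_{w_k}y_k$, and

$$W_k=\Big(\|x_k-y_k\|^2+\sum_{l<k}\beta_l\|r_l-s_l\|^2\Big)^{1/2}.$$

Lemma 1(b) gives $W_{k+1}\le W_k+a\|g_k\|$, so $W_k\le\Gamma_t$ up to the end of the block. Since $\mathrm d(y_k)\le\mathrm d(x)$ and $\|s_k\|^2\le2\|r_k\|^2+2\|r_k-s_k\|^2$, we obtain

$$\mathrm d(x_k)\le\mathrm d(x)+\Gamma_t,\qquad\sum_k\beta_k\|r_k\|^2\ge\tfrac12\mathcal D_t-\Gamma_t^2.\tag{15}$$

By Lemma 1(a),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2a\,g_k'(x_k-x^*)+a^2\|g_k\|^2-\beta_k\|r_k\|^2.$$

We sum over the block and apply the subgradient inequality, (7), and (15):

$$\begin{aligned}\mathbf E_t\|x_{(t+1)N}-x^*\|^2\le{}&\|x-x^*\|^2-2a\sum_k\mathbf E_t[\mathcal E(x_k)]\\&+4aGN\,\mathrm d(x)-\frac N{2\tau}\mathrm d^2(x)+a^2G^2(N+5N^2).\end{aligned}$$

The two terms involving $\mathrm d(x)$ sum to at most $8a^2G^2N\tau$. Since $1\le N\le\tau$,

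$$\mathbf E_t\|x_{(t+1)N}-x^*\|^2\le\|x_{tN}-x^*\|^2-2a_t\sum_k\mathbf E_t[\mathcal E(x_k)]+14a_t^2G^2N\tau.\tag{16}$$

(b) Take $x^*$ nearest to $x_0$, sum (16) over the blocks, and use the convexity of $\mathcal E$. The expected error is at most $R^2/(2aK)+7aG^2\tau$, which equals the stated bound.

(a) We use the following result of Robbins and Siegmund [RS71]. If nonnegative adapted sequences satisfy $\mathbf E_t[V_{t+1}]\le V_t-U_t+\mu_t$ with $\sum_t\mu_t<\infty$, then almost surely $V_t$ converges and $\sum_tU_t<\infty$.

Apply it to (16) for each $x^*$ in a countable dense subset of $X^*$. Almost surely, $\|x_{tN}-x^*\|$ converges for all $x^*\in X^*$, and $\liminf_t\mathcal E(x_{tN})=0$. So $\{x_{tN}\}$ has a limit point $\bar x\in X^*$, and it converges to $\bar x$.

Within block $t$, Lemma 1(a) gives $\|x_k-\bar x\|\le\|x_{tN}-\bar x\|+\Gamma_t$. Since $\sum_t\mathbf E[\Gamma_t^2]<\infty$, we have $\Gamma_t\to0$ almost surely. Hence the whole sequence converges. ∎

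The proof uses only (7) and $N\le\tau$, so it also covers unrelaxed projections. With $\beta_k\equiv1$ it gives an error of order $RG\sqrt{m\eta/K}$ for independent sampling and $RG\,m\sqrt{\eta/K}$ for a cyclic order. Rule R improves the cyclic bound to $\mathcal O(RG\ln m\sqrt{m\eta/K})$.

## 7. Conclusions

Under linear regularity, the worst-case factor $m$ between cyclic and independent constraint sampling comes from using a single relaxation scale. Varying the stepsize over a geometric grid reduces this factor to $\ln^2m$, and no admissible schedule reduces it further. The same schedule makes the hitting time the governing quantity for Markov chain sampling.

Some questions remain open. For deterministic schedules and nonaffine sets, we place the best time constant only between $m\eta\ln^2m$ and $m\eta\ln^3m$. Theorem 3 does not cover overrelaxed stepsizes that vary within a cycle. Our lower bounds concern the feasibility iteration, and we have not shown that the dependence on $m$ in Theorem 4 is optimal.
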